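\documentclass[11pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sample compression is unavoidable for semimetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb and Kontorovich classify with margin $\gamma$ in a semimetric space of density constant $\mu$ by keeping $k=\mu^{\log_2(2\rad/\gamma)}$ training examples. We show that this number can be halved, and that no learner of any kind can do better. For arbitrarily large samples, we construct explicit semimetric spaces in which every learned classifier of error $\eps$ gives away $(1-2\eps-o(1))k/2$ of its training examples: an algorithm that knows the data distribution recovers them exactly by querying the classifier. In a metric space with the same parameters, no example needs to be given away. We also show that describing a classifier can require $(1-o(1))\frac k2\log_2|\X|$ bits, which is again tight, whereas $\mu k$ bits suffice for metrics.
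\end{abstract}

\section{Introduction}
\label{sec:intro}

A {\em semimetric} is a symmetric distance function that is not required to obey the triangle inequality. \citet{GK15} showed that margin classification remains feasible in such spaces when the {\em density constant} $\mu$ is bounded. Their learner keeps a $\gamma$-net of the sample, where $\gamma$ is the margin, and predicts by the nearest neighbor in the net. The classifier thus consists of at most
\begin{equation}
\label{eq:k}
k=\mu^{\log_2(2\rad(\X)/\gamma)}
\end{equation}
raw training examples, and its error on a sample of size $n$ is $\tilde O(k/n)$. In this paper we determine how many of these examples a better learner could dispense with.

\paragraph{Background and motivation.}
In a metric space of bounded density, all of them can go. The space splits into a bounded number of pieces of diameter less than $\gamma$, and one bit per piece describes a perfect classifier. Keeping examples is then an algorithmic convenience.

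\citet{GK15} turn to sample compression because other metric techniques fail for semimetrics, and they argue that their compression is nearly optimal. Their evidence is that much smaller consistent subsets are NP-hard to find. This concerns the nearest-neighbor rule and efficient learners only, and it already holds for metrics \citep{GKN14}. It leaves open that a learner with full knowledge of the space could average over a large sample, or choose synthetic prototypes, and keep no example at all. Lower bounds on the sample complexity do not exclude this either, since they too hold for metrics.

\paragraph{Main results.}
We show that without the triangle inequality, the number of examples that must be kept is exactly $k/2$ in the worst case.

The upper bound is simple: it is enough to cover one of the two classes (Lemma~\ref{lem:upper}). Our main result is the converse (Theorem~\ref{thm:main}). Fix an even $\mu\ge4$, a ratio $\rad/\gamma\in\{1,2,4,\ldots\}$, and a sample size $n$, however large. We give an explicit space with these parameters, a family of distributions with margin $\gamma$, and an {\em extractor} which knows the distribution and may query the trained classifier $h$. Whatever learner produced $h$, with high probability the extractor outputs only training examples, and it outputs at least
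\[
\bigl(1-2\err(h)-o(1)\bigr)\,\frac k2
\]
of them. The atoms of the distributions can be made arbitrarily light, so that the examples cannot be guessed. The constant $1/2$ and the dependence on the error are both optimal. Points of the space are strings of length $\tilde O((n/k)^2)$ when $n\ge k$ and the tolerances are fixed. With longer strings, still of polynomial length, the extractor runs in polynomial time.

Two consequences follow. No amount of side information that is bounded in terms of $n$ and $k$ allows an accurate compression scheme to keep fewer examples (Theorem~\ref{thm:compress}). And no accurate learner has a substantially better differential privacy guarantee than the one obtained by publishing $O(k)$ random training examples (Theorem~\ref{thm:privacy}). A second construction shows that the halved net is also an optimal encoding, bit for bit: classifiers may need $(1-o(1))\frac k2\log_2|\X|$ bits in any representation (Theorem~\ref{thm:bits}).

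The difficulty lies in keeping the density bounded. Our basic building block is a space with no three mutually distant points. The obvious such spaces split into two clusters, and the split is a classifier that needs no examples. We exclude distant triples by a parity identity instead. Any three points share a secret field element, and each of them holds this element shifted by its own label. An accurate classifier has to know some of these shared elements. Since each element is shared by only three points, this knowledge can be traced to its source.

\paragraph{Related work.}
Later lower bounds in this area concern the complexity of nearest-neighbor condensing \citep{Chi22} and the risk of agnostic compression schemes \citep{HK19}. \citet{ALMW26} study margin learnability in metric and Banach spaces.

Margin classifiers form a partial concept class in the sense of \citet{AHHM21}. Such classes can be much simpler than all of their total extensions \citep{AHHM21,CHHH23,BKT26}. The work closest to ours is that of \citet{MSY26}, who show that pairs of separated cliques in random graphs are learnable online but not privately. Their attacker does not know the distribution, and returns a list of fewer than $n2^n$ vertices that is likely to contain one training point. If adjacent vertices are regarded as close, their concepts are margin classifiers. However, the packing number of their space exceeds $n$, and the distance can be taken to be a metric. Here the packing number is fixed while $n$ grows, and in this regime no metric example exists. We also recover the examples exactly and determine their number, but our extractor is given the distribution.

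The necessity of memorization has been studied for rare labels \citep{Fel20} and in terms of mutual information \citep{BBFST21,FKL25}. In stochastic convex optimization, accurate learners can be forced to admit membership inference \citep{ADHLR24,VHADLR25} and reconstruction \citep{LD26}. For binary classes of VC dimension $d$, \citet{VHADLR25} bound the number of examples that must be traceable by $O(d\log^2n)$.

Several of our tools are borrowed. Symmetric polynomials come from the conference key scheme of \citet{BDHKVY92}. Our first extractor collects disjoint candidate samples, as does the attack of \citet{MSY26}. The second is a hybrid argument of the kind used in traitor tracing \citep{BSW06}, which \citet{BZ16} applied to computationally bounded private learners. Theorem~\ref{thm:bits} uses the hypergraphs of \citet{RS78} and \citet{EFR86}, built from the spheres of \citet{Beh46}.

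\section{Preliminaries}
\label{sec:prelim}

\paragraph{Semimetric spaces.}
A semimetric on a finite or countable set $\X$ is a symmetric function $\rho:\X\times\X\to[0,\infty)$ that vanishes exactly on the diagonal. We write $B_r(x)=\{x':\rho(x,x')<r\}$ and $\rad(\X)=\inf_x\sup_{x'}\rho(x,x')$. Logarithms are to base $2$, and $[t]=\{1,\ldots,t\}$.

\paragraph{Packing and density.}
A set is {\em $r$-separated} if its distinct points are at distance at least $r$. Let $\M(r,A)$ be the largest size of an $r$-separated subset of $A$. The density constant is $\mu(\X)=\sup_{x,r}\M(r/2,B_r(x))$. For $\gamma\le\rad(\X)$, the packing number $\M(\gamma,\X)$ is at most the quantity in (\ref{eq:k}) \citep[proof of Lemma~2]{GK15}. The two are equal in all of our constructions.

\paragraph{Learning model.}
An {\em example} is a pair $(x,y)\in\X\times\{0,1\}$. A set of examples has {\em margin} $\gamma$ if any two with different labels are at distance at least $\gamma$, and a distribution has margin $\gamma$ if its support does.

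A {\em problem} consists of a space $\X$, a finite family of distributions $P_\theta$ on examples, and a prior on $\theta$. It is {\em $b$-diffuse} if no $P_\theta$ has an atom heavier than $2^{-b}$. We draw $\theta$ from the prior and then a sample $S\sim P_\theta^n$. A {\em learner} is any randomized map from $S$ to a classifier $h:\X\to\{0,1\}$. It may depend on the problem and has unlimited computational power. Its error is $\err(h)=P_\theta(h(x)\ne y)$.

\paragraph{Compression, extraction and privacy.}
A learner {\em stores $d$ examples and $s$ bits} if $h$ is a fixed function of a list of at most $d$ examples from $S$ and a string in $\{0,1\}^s$, both chosen after seeing $S$.

An {\em extractor} is a randomized algorithm that receives $\theta$ and oracle access to $h$, and outputs a set $\hat S$ of examples. It does not see $S$. Since $\theta$ is drawn before the sample, it is of no use for guessing the sample in a diffuse problem; Lemma~\ref{lem:limits} makes this precise.

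A learner is {\em $(1,\beta)$-private} if $\P(h\in\mathcal O\mid S)\le e\,\P(h\in\mathcal O\mid S')+\beta$ for all sets $\mathcal O$ of classifiers and all samples $S,S'$ that differ in one entry.

\section{Metric vs.\ semimetric compression}
\label{sec:upper}

We first record the upper bounds that our constructions will match. Covering only one class, as in part (a), is a device also used for asymmetric distances by \citet{GO19}. Part (b) is standard.

\begin{lemma}
\label{lem:upper}
Let $k=\M(\gamma,\X)$ and $\mu=\mu(\X)$. There is a learner that is consistent with every sample of margin $\gamma$ and stores
\begin{enumerate}[(a)]
\item $\lfloor k/2\rfloor$ examples and one bit, if $\X$ is a semimetric space;
\item no examples and $\mu k$ bits, if $\X$ is a metric space.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). Let $C_y$ be a maximal $\gamma$-separated subset of the sample points labeled $y$. By the margin condition $C_0\cup C_1$ is $\gamma$-separated, so $|C_y|\le k/2$ for some $y$. Predict $y$ on $\bigcup_{x\in C_y}B_\gamma(x)$ and $1-y$ elsewhere. Points labeled $y$ are classified correctly by maximality, and the others by the margin condition.

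(b). A maximal $\gamma$-separated subset of $\X$ gives a cover by at most $k$ open balls of radius $\gamma$. In the same way, each of these is covered by at most $\mu$ open balls of radius $\gamma/2$. Fix a partition of $\X$ into at most $\mu k$ parts, each inside one of the smaller balls. By the triangle inequality, no part contains sample points of both labels. Store one label per part.
\end{proof}

The next lemma says that an extractor recovers only what the learner has kept.

\begin{lemma}
\label{lem:limits}
Consider a $b$-diffuse problem and any extractor.
\begin{enumerate}[(a)]
\item If the learner stores $d$ examples and $s$ bits, then
\[
\P(\hat S\subseteq S\text{ and }|\hat S|>d)\le (n+1)^{d+1}2^{s-b}.
\]
\item If the learner is $(1,\beta)$-private and $|\hat S|\le K$ always, then $\E|\hat S\cap S|\le n(eK2^{-b}+\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta$ and the coins of the extractor.

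(a). There are at most $(n+1)^d2^s$ choices for the list of stored indices and the string. For a fixed choice, $\hat S$ is a function of the examples at these indices. If $|\hat S|>d$, take its first element that is not one of these examples. The rest of the sample is independent of this element, and so contains it with probability at most $n2^{-b}$. Sum over the choices.

(b). If the $i$th example is replaced by an independent copy before learning, then the original lies in $\hat S$ with probability at most $K2^{-b}$. By privacy, the probability without the replacement is at most $eK2^{-b}+\beta$. Sum over $i$.
\end{proof}

Thus, as $b\to\infty$, at most $k/2$ examples can be extracted from the learner of Lemma~\ref{lem:upper}(a), and none from its metric counterpart.

\section{Basic constructions}
\label{sec:constructions}

For the rest of the paper we fix an even integer $\mu\ge4$ and an integer $L\ge1$, and put
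\[
k=\mu^L,\qquad K=k/2 .
\]
A {\em $(\mu,L)$-problem} is a problem whose distributions have margin $1$, on a finite semimetric space with $\mu(\X)=\mu$, $\rad(\X)=2^{L-1}$ and $\M(1,\X)=k$. This value of $k$ agrees with (\ref{eq:k}).

\paragraph{From graphs to semimetrics.}
Let $G$ be a graph whose vertex set $V$ is a prefix-free set of binary strings. Let $\mathcal C=[\mu]^{L-1}\times[\mu/2]$, so that $|\mathcal C|=K$. The space $\X(G)=\mathcal C\times V$ consists of one copy of $V$, called a {\em cell}, for each $c\in\mathcal C$. The distance between distinct points is
\[
\rho\bigl((c,v),(c',v')\bigr)=
\begin{cases}
2^{L-j} & \text{if $c\ne c'$, and they first differ in coordinate $j$,}\\
1 & \text{if $c=c'$ and $v,v'$ are adjacent,}\\
2^{-j} & \text{if $c=c'$, and $v,v'$ are nonadjacent and first differ in bit $j$.}
\end{cases}
\]
Note that edges of $G$ represent {\em distant} pairs. A set of examples has margin $1$ exactly when, within each cell, differently labeled vertices are adjacent.

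\begin{lemma}
\label{lem:space}
If $G$ is triangle-free and has an edge, then $\X(G)$ has density constant $\mu$ and radius $2^{L-1}$, and $\M(1,\X(G))=k$.
\end{lemma}

\begin{proof}
The largest distance from any point is $2^{L-1}$. A $1$-separated set meets each cell in a clique of $G$, hence in at most two points. Taking an edge in every cell gives $\M(1,\X(G))=2K=k$.

Let $A$ be an $r/2$-separated subset of $B_r(x)$, and let $i$ be the integer with $2^i<r\le2^{i+1}$. All nonzero distances are powers of two. Hence $A$ is $2^i$-separated and lies within distance $2^i$ of $x$.

If $i\ge L$, then $|A|\le1$. If $1\le i<L$, the cells of the points of $A$ agree in the first $L-i-1$ coordinates and are pairwise different in coordinate $L-i$, so $|A|\le\mu$. If $i=0$, the ball is a union of $\mu/2$ cells, and the largest possible size of $A$ is exactly $\mu$. Finally, let $i=-j<0$ and $|A|>1$. Then $A$ lies in one cell, and its strings share their first $j-1$ bits. Two of them that also share bit $j$ must be adjacent. So each value of that bit occurs at most twice, and $|A|\le4\le\mu$.
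\end{proof}

\paragraph{A triangle-free graph.}
Let $\F$ be the field of order $q$, where $q$ is a power of two, and let $1\le m\le q$. We regard the labels $0,1$ as elements of $\F$. Let $\Poly_j$ be the vector space of symmetric polynomials over $\F$ in $j$ variables, of degree less than $m$ in each variable. Lagrange interpolation commutes with permutations of the variables, which gives the following fact:
\begin{equation}
\label{eq:interp}
\parbox{0.82\textwidth}{if $\Lambda\subseteq\F$ and $|\Lambda|=m$, then evaluation is a linear bijection from $\Poly_j$ onto the symmetric functions $\Lambda^j\to\F$.}
\end{equation}

The graph $G_{q,m}$ has vertex set $V=\F\times\Poly_2$, encoded by strings of a common length $O(m^2\log q)$. We call $u$ the {\em name} of the vertex $(u,f)$. Vertices $(u,f)$ and $(u',f')$ are adjacent if
\begin{equation}
\label{eq:edge}
f(u',z)+f'(u,z)=1\qquad\text{identically in }z.
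\end{equation}
For $F\in\Poly_3$, let $F_u=F(u,\cdot,\cdot)\in\Poly_2$ be its {\em slice} at $u$. For $T\subseteq\F$, define the subspace
\[
W_T=\{f\in\Poly_2: f(t,\cdot)=0\text{ for all }t\in T\}.
\]

\begin{lemma}
\label{lem:graph}
The following hold.
\begin{enumerate}[(a)]
\item $G_{q,m}$ has no loops and no triangles.
\item For all $F\in\Poly_3$, $u,u'\in\F$ and $y,y'\in\{0,1\}$, the vertices $(u,F_u+y)$ and $(u',F_{u'}+y')$ are adjacent if and only if $y\ne y'$.
\item If $T_1,T_2,T_3\subseteq\F$ are pairwise disjoint and have total size at most $m$, then $W_{T_1}+W_{T_2}+W_{T_3}=\Poly_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). For a loop, the left side of (\ref{eq:edge}) vanishes, as $\F$ has characteristic two. Suppose that $(u_i,f_i)$, $i=1,2,3$, form a triangle. Put $\phi_1=f_1(u_2,u_3)$, $\phi_2=f_2(u_1,u_3)$ and $\phi_3=f_3(u_1,u_2)$. Evaluating (\ref{eq:edge}) for each edge at the name of the third vertex gives $\phi_1+\phi_2=\phi_1+\phi_3=\phi_2+\phi_3=1$. These equations sum to $0=1$.

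(b). By the symmetry of $F$, the left side of (\ref{eq:edge}) equals $y+y'$.

(c). Choose $\Lambda\supseteq T_1\cup T_2\cup T_3$ of size $m$. By (\ref{eq:interp}), $\Poly_2$ is spanned by polynomials $f$ whose restriction to $\Lambda^2$ is supported on a set $\{(v,v'),(v',v)\}$. Some $T_i$ contains neither $v$ nor $v'$. For $t\in T_i$, the polynomial $f(t,\cdot)$ vanishes on $\Lambda$, and hence identically. Thus $f\in W_{T_i}$.
\end{proof}

\paragraph{The distributions.}
Let $M\le q$. The parameter $\theta$ consists of three objects for each cell $c$, all independent and uniformly distributed: a polynomial $F^c\in\Poly_3$, a set $\Sigma^c\subseteq\F$ of $M$ names, and a labeling $y^c:\F\to\{0,1\}$. The distribution $P_\theta$ is uniform on the $KM$ examples
\begin{equation}
\label{eq:examples}
z^c(u)=\Bigl(\bigl(c,\,u,\,F^c_u+y^c(u)\bigr),\ y^c(u)\Bigr),\qquad c\in\mathcal C,\ u\in\Sigma^c .
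\end{equation}
By Lemmas~\ref{lem:space} and~\ref{lem:graph}, this is a $(\log M)$-diffuse $(\mu,L)$-problem on $\X(G_{q,m})$.

\section{Extraction algorithms}
\label{sec:extract}

The extractor tests the classifier on points whose polynomials have been partly randomized. Randomizing a part that the sample did not reveal has almost no effect on the accuracy, while randomizing everything destroys it. We first use this to locate a training name within one cell, and then combine the cells.

\subsection{Locating a training name}

Fix a classifier $g:V\to\{0,1\}$. For $F\in\Poly_3$, a subspace $W\subseteq\Poly_2$ and a name $u$, define
\[
a_u(W)=\E_{y,w}\,(-1)^{y+g(u,\,F_u+y+w)},\qquad a(W)=\frac1q\sum_{u\in\F}a_u(W),
\]
where $y\in\{0,1\}$ and $w\in W$ are independent and uniform. We write $a(0)$ for the value at the zero subspace, which is the advantage of $g$ on unperturbed points. At the other extreme $a(\Poly_2)=0$, because $F_u+y+w$ is then independent of $y$.

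Say that $F$ is {\em random given $T$} if it is uniformly distributed over those elements of $\Poly_3$ whose slices at all $t\in T$ agree with the slices of some fixed element. This is the learner's state of knowledge after it has seen the names in $T$.

We use the following case of the generalized H\"older inequality of \citet{Fin92}. If $\psi_1,\psi_2,\ldots$ are finitely many nonnegative functions of independent random variables, and each variable affects at most three of the functions, then
\begin{equation}
\label{eq:finner}
\E\prod_i\psi_i\le\prod_i\bigl(\E\psi_i^3\bigr)^{1/3}.
\end{equation}
Tail bounds for such families were given by \citet{GLSS15}.

\begin{lemma}
\label{lem:blind}
Fix $g$, a subspace $W$, a number $0<\tau\le1$ and a set $T\subseteq\F$ with $|T|\le\tau m/2$. If $F$ is random given $T$, then
\begin{equation}
\label{eq:explain}
|a(W)-a(W+W_T)|\le2\tau
\end{equation}
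with probability at least $1-2e^{-m\tau^2/12}$.
\end{lemma}

\begin{proof}
Put $m'=m-|T|\ge m/2$, and let $U\subseteq\F\setminus T$ be any set of size $m'$. Apply (\ref{eq:interp}) with $\Lambda=T\cup U$. Prescribing the slices at $T$ is the same as prescribing $F$ on the triples from $\Lambda$ that meet $T$. Hence the values of $F$ on the three-element multisets from $U$ are independent and uniform. Call them the free variables.

For $u\in U$, the slice $F_u$ depends only on the free variables whose multiset contains $u$. It lies in a fixed coset of $W_T$, since $F_u(t,\cdot)=F_t(u,\cdot)$ for $t\in T$. It is uniform on that coset, since its values on the two-element multisets from $U$ are distinct free variables. It follows that $a_u(W+W_T)$ is a constant. Moreover, this constant equals $\E\,a_u(W)$, because the sum of independent uniform elements of $W$ and $W_T$ is uniform on $W+W_T$.

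Thus $Z_u=a_u(W)-a_u(W+W_T)$ has mean zero and ranges over an interval of length $2$. Each free variable affects at most three of the $Z_u$ with $u\in U$. By (\ref{eq:finner}) and Hoeffding's lemma, for every real $\lambda$,
\[
\E\exp\Bigl(\lambda\sum_{u\in U}Z_u\Bigr)\le\prod_{u\in U}\bigl(\E e^{3\lambda Z_u}\bigr)^{1/3}\le e^{3m'\lambda^2/2}.
\]
Let $\bar Z$ be the average of $Z_u$ over all $u\in\F\setminus T$. Then $m'\bar Z$ is the average of $\sum_{u\in U}Z_u$ over all choices of $U$, so $\E e^{\lambda m'\bar Z}\le e^{3m'\lambda^2/2}$ by convexity. Taking $\lambda=\pm\tau/3$ gives
\[
\P(|\bar Z|>\tau)\le2e^{-m'\tau^2/6}\le2e^{-m\tau^2/12}.
\]
Finally, $|a(W)-a(W+W_T)|\le|\bar Z|+2|T|/q\le|\bar Z|+\tau$.
\end{proof}

When (\ref{eq:explain}) holds, we say that $T$ {\em explains} $W$. Given $F$ and $g$, this can be checked for any candidate set. The next lemma gives two procedures for producing a small set of suspect names. The first needs only short points, and the second is efficient.

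\begin{lemma}
\label{lem:locate}
There is an absolute constant $C$ such that the following holds for all integers $\nu\ge1$ and all $\eta,\delta'\in(0,1)$. In each of the two cases below, some procedure computes a set $R\subseteq\F$ from $F$ and oracle access to $g$, in such a way that for every $g$, every $T$ with $|T|\le\nu$, and $F$ random given $T$,
\[
\P\bigl(a(0)>\eta/2\text{ and }R\cap T=\emptyset\bigr)\le\delta'.
\]
\begin{enumerate}[(a)]
\item If $m\ge C\eta^{-2}(\nu\log q+\log(1/\delta'))$, one can ensure $|R|\le2\nu$.
\item If $D\ge2$ is a power of two and $m=q\ge CD^4\eta^{-2}(\nu+\log(D/\delta'))$, one can ensure $|R|\le2q/D$, in randomized time polynomial in $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). Put $\tau=\eta/12$. For large $C$ we have $\nu\le\tau m/2$, and in particular $3\nu\le m$. Let $\mathcal W$ consist of the zero subspace and all subspaces $W_{T_1}+W_{T_2}$ with $|T_1|,|T_2|\le\nu$, where $T_1=T_2$ is allowed. Then $|\mathcal W|\le1+(q+1)^{2\nu}\le q^{5\nu}$. Call a set of at most $\nu$ names {\em plausible} if it explains every member of $\mathcal W$. By Lemma~\ref{lem:blind}, the true set $T$ fails to be plausible with probability at most $2q^{5\nu}e^{-m\tau^2/12}\le\delta'$.

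The procedure picks a plausible set $T_1$, if there is one, and then a plausible set $T_2$ disjoint from $T_1$, if there is one. It returns the union $R$ of the sets picked.

Suppose that $T$ is plausible and $R\cap T=\emptyset$. Then both picks succeeded, since $T$ was available each time. The sets $T_1,T_2,T$ are therefore plausible and pairwise disjoint. Consecutive terms of
\[
a(0),\qquad a(W_{T_1}),\qquad a(W_{T_1}+W_{T_2}),\qquad a(W_{T_1}+W_{T_2}+W_T)
\]
differ by at most $2\tau$, and the last term is $a(\Poly_2)=0$ by Lemma~\ref{lem:graph}(c). Hence $a(0)\le6\tau=\eta/2$.

(b). Since $m=q$, we may identify $\Poly_2$ with the space of all symmetric functions on $\F^2$. Split $\F$ into $D$ blocks of size $q/D$. List the $J=\binom{D+1}2\le D^2$ unordered pairs of blocks, allowing a block to be paired with itself. A pair $\{A,A'\}$ corresponds to the region $(A\times A')\cup(A'\times A)$ of $\F^2$. Let $W^j$ be the space of symmetric functions supported on the first $j$ regions, so that $W^0=0$ and $W^J=\Poly_2$.

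The procedure estimates each $a(W^j)$ from $m$ independent queries to $g$. It finds the $j\in[J]$ for which the estimated drop from $a(W^{j-1})$ to $a(W^j)$ is largest, and returns the union $R$ of the blocks in the $j$th pair.

Put $\tau=\eta/(16J)$. For large $C$ we again have $\nu\le\tau m/2$. By Lemma~\ref{lem:blind} and Hoeffding's inequality, except with probability $4(J+1)e^{-m\tau^2/12}\le\delta'$, the set $T$ explains every $W^j$ and every estimate is accurate to within $\tau$. Assume that this is the case.

If neither block of the $j$th pair meets $T$, then every symmetric function supported on the $j$th region lies in $W_T$. Hence $W^{j-1}+W_T=W^j+W_T$. The true drop at $j$ is then at most $4\tau$, and the estimated drop is at most $6\tau$. On the other hand, the true drops sum to $a(0)$. If $a(0)>\eta/2$, one of them exceeds $\eta/(2J)=8\tau$, and its estimate exceeds $6\tau$. So the chosen pair meets $T$.
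\end{proof}

\subsection{Recovering the examples}

The suspects may include names that are not in the sample. However, the learner cannot tell which unseen names belong to $\Sigma^c$, so the extractor can discard the false suspects by intersecting with this set.

\begin{theorem}
\label{thm:main}
Let $n,b\ge1$ and $\eta,\delta\in(0,1)$. There are a $b$-diffuse $(\mu,L)$-problem and an extractor, which outputs at most $k/2$ examples, with the following property. For every learner, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\hat S\subseteq S\qquad\text{and}\qquad|\hat S|\ge\bigl(1-2\err(h)-\eta\bigr)\frac k2 .
\end{equation}
Distances are computable in time polynomial in $\log|\X|$. Moreover, either one of the following can be arranged.
\begin{enumerate}[(a)]
\item $\log|\X|=O\bigl((n/k+\bar b)^2\,\bar b^3/\eta^4\bigr)$, where $\bar b=b+\log\frac{nk}{\eta\delta}$.
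\item Both $\log|\X|$ and the running time of the extractor are polynomial in $n$, $k$, $2^b$, $1/\eta$ and $1/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the problem defined by (\ref{eq:examples}). Put
\[
\delta'=\frac{\delta}{4K},\qquad \nu=\Bigl\lceil\frac{2n}K+\log\frac1{\delta'}\Bigr\rceil,
\]
and let $M$ be the least power of two that is at least $\max\{2^b,\,32\nu/(\eta^2\delta')\}$.

For (a), let $q=C'M^2$, where the absolute constant $C'$ is a power of two, and let $m$ be the least integer allowed by Lemma~\ref{lem:locate}(a). Then $m=O(\eta^{-2}\nu\log q)=O(M\log q)$, so $m\le q$ if $C'$ is large. We have $\log q=O(\bar b)$, $\nu=O(n/k+\bar b)$ and $\log|\X|=O(m^2\log q+\log k)$, which gives the stated size. For (b), let $D=M^2$, and let $m=q$ be the least power of two allowed by Lemma~\ref{lem:locate}(b). In both cases, the set $R$ from that lemma satisfies
\begin{equation}
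\label{eq:sparse}
|R|\,M/q\le\delta'.
\end{equation}

In each cell $c$, the extractor applies Lemma~\ref{lem:locate} to $F^c$ and $g=h(c,\cdot)$, obtaining a set $R$. If $R\cap\Sigma^c$ is nonempty, it outputs $z^c(u)$ for one name $u\in R\cap\Sigma^c$.

For the analysis, fix a cell and drop the superscript $c$. Let $T$ be the set of names of the sample points in this cell. Let
\[
\alpha_c=\frac1M\sum_{u\in\Sigma}\xi_u,\qquad \xi_u=(-1)^{y(u)+g(u,\,F_u+y(u))},
\]
be the advantage of $h$ in the cell, so that $\sum_c\alpha_c=K(1-2\err(h))$. We bound the probabilities of four bad events by $\delta'$ each.

{\em (i) $|T|>\nu$.} The number $n_c$ of sample points in the cell is binomial with parameters $n$ and $1/K$. Hence $\P(n_c>\nu)\le2^{-\nu}\,\E2^{n_c}\le2^{-\nu}e^{n/K}\le\delta'$.

For the other three events, condition on a sample with $|T|\le\nu$ and on the coins of the learner. This fixes $g$ and $T$. The sample reveals $F_t$ and $y(t)$ for $t\in T$, and that $T\subseteq\Sigma$. It has the same likelihood $(KM)^{-n}$ under every $\theta$ consistent with it. So $F$, $\Sigma$ and $y$ remain independent. Moreover, $F$ is random given $T$, the set $\Sigma\setminus T$ is a uniform $(M-|T|)$-subset of $\F\setminus T$, and $y$ is uniform outside $T$.

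{\em (ii) $a(0)>\eta/2$ and $R\cap T=\emptyset$.} This is bounded by Lemma~\ref{lem:locate}.

{\em (iii) $R\cap\Sigma\not\subseteq T$.} The set $R$ depends only on $F$, $g$ and the coins of the extractor, so it is independent of $\Sigma$. A name outside $T$ lies in $\Sigma$ with probability $(M-|T|)/(q-|T|)\le M/q$. Now use (\ref{eq:sparse}).

{\em (iv) $\alpha_c>a(0)+\eta/2$.} Condition on $F$ as well. Let $\alpha'$ be the average of $\xi_u$ over $\Sigma\setminus T$, and let $a'$ be the average of $a_u(0)$ over $\F\setminus T$. List $\Sigma\setminus T$ in random order. Each term $\xi_u$ has mean $a'$ and variance at most $1$. The covariance of two terms is that of $a_u(0)$ and $a_{u'}(0)$ for two names drawn without replacement, which is nonpositive. So $\alpha'$ has variance at most $1/(M-|T|)\le2/M$, and by Chebyshev's inequality,
\[
\P(\alpha'>a'+\eta/4)\le32/(M\eta^2)\le\delta'.
\]
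The bound follows, since $|\alpha_c-\alpha'|$ and $|a(0)-a'|$ are each at most $2\nu/M\le\eta/8$.

With probability at least $1-4K\delta'=1-\delta$, no bad event occurs in any cell. Then $\hat S\subseteq S$ by (iii). In a cell with $\alpha_c>\eta$, we have $a(0)>\eta/2$ by (iv). By (ii), $R$ then meets $T\subseteq\Sigma$, and the cell contributes an example to $\hat S$. Since $\alpha_c\le1$ in every cell,
\[
K(1-2\err(h))=\sum_c\alpha_c\le|\hat S|+\eta K. \qedhere
\]
\end{proof}

With $\eta=1/k$, the extractor recovers exactly $k/2$ examples from any classifier of error less than $1/(2k)$, which matches Lemma~\ref{lem:upper}(a). The dependence on the error in (\ref{eq:main}) is also tight. By Lemma~\ref{lem:graph}(b), one example classifies its entire cell. So a learner that has seen every cell can keep one example from each of $d\le K$ cells and predict $0$ elsewhere, for an expected error of $(1-d/K)/2$.

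The space need not depend on $n$ if it is allowed to be countable. Let $G$ be the disjoint union of all the graphs $G_{q,m}$, with a prefix-free encoding of its vertices. Lemma~\ref{lem:space} applies to $\X(G)$, and the proof above uses nothing about the space except adjacency. Hence (\ref{eq:main}) can be achieved within this single space for all $n$, $b$, $\eta$ and $\delta$.

\section{Lower bounds for learners}
\label{sec:lower}

We now apply Theorem~\ref{thm:main} to compression schemes and to private learners. We then bound the length of a classifier in bits.

\subsection{Sample compression schemes}

In the next result, both the reconstruction rule and the amount of side information are arbitrary.

\begin{theorem}
\label{thm:compress}
Let $0\le\eps<1/2$ and $0\le d<(1-2\eps)k/2$. For all $n$, $s$ and $\delta\in(0,1)$, there is a $(\mu,L)$-problem on which every learner that stores $d$ examples and $s$ bits has error greater than $\eps$ with probability at least $1-2\delta$.
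\end{theorem}

\begin{proof}
Choose $\eta>0$ with $(1-2\eps-\eta)k/2>d$, and choose $b$ with $(n+1)^{d+1}2^{s-b}\le\delta$. Take the problem of Theorem~\ref{thm:main}. If $\err(h)\le\eps$, then either (\ref{eq:main}) fails or the event in Lemma~\ref{lem:limits}(a) occurs. Each has probability at most $\delta$.
\end{proof}

\subsection{Private learning}

\begin{theorem}
\label{thm:privacy}
Let $n\ge4k$.
\begin{enumerate}[(a)]
\item Every $(\mu,L)$-problem has a $(1,4k/n)$-private learner of expected error less than $1/4$.
\item There is a $(\mu,L)$-problem with $\log|\X|=O((n/k+\log n)^2\log^3n)$ on which every $(1,k/(16n))$-private learner has expected error greater than $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a). Apply the nearest-neighbor rule to $4k$ entries of the sample, chosen at random without replacement. Each entry is used with probability $4k/n$, which gives privacy. The rule can err only if the test point is at distance at least $1$ from all the chosen points. Among $4k+1$ independent points, those at distance at least $1$ from all the others form a $1$-separated set. By symmetry, the expected error is at most $k/(4k+1)$.

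(b). Apply Theorem~\ref{thm:main}(a) with $\eta=\delta=1/8$ and $2^b=32n$. If the expected error is at most $1/4$, then
\[
\E|\hat S\cap S|\ge K\bigl(1-2\,\E\err(h)-\eta-\delta\bigr)\ge k/8 .
\]
But Lemma~\ref{lem:limits}(b) bounds the same quantity by $eK/32+k/16<k/8$.
\end{proof}

\citet{KLNRS11} showed that a finite class $\mathcal H$ can be learned to any constant error, with $(1,0)$-privacy, from $O(\log|\mathcal H|)$ examples. Applying Lemma~\ref{lem:upper} to the support of the distribution, we see that $O(\mu k)$ examples suffice for private learning in a metric space, and $O(k\log|\X|)$ in a finite semimetric space. So Theorem~\ref{thm:privacy}(b) has no metric analogue once $n\gg\mu k$, and it requires $\log|\X|=\Omega(n/k)$. The length of our points is roughly the square of this bound. We do not know whether linear length is possible.

\subsection{Description length}

Lemma~\ref{lem:upper}(a) describes a perfect classifier in $\frac k2\lceil\log(|\X|+1)\rceil+1$ bits. Our last result shows that this is optimal, including the leading constant.

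\begin{theorem}
\label{thm:bits}
Fix $0\le\eps<1/2$. There is a sequence of $(\mu,L)$-problems with $|\X|\to\infty$ for which the following holds. If a set $\mathcal H$ of classifiers contains one of error at most $\eps$ with probability at least $1/2$ over $\theta$, then
\[
\log|\mathcal H|\ge(1-2\eps-o(1))\,\frac k2\log|\X| .
\]
\end{theorem}

\begin{proof}
Let $r$ be a large integer, and put $t=r^5$ and $\eta=1/r$. By the pigeonhole principle, some set $Q\subseteq[2^r]^r$ of at least $2^{r^2}/(r4^r)$ vectors lies on one Euclidean sphere. Let $V=[t]\times[(t+1)2^r]^r$. For $x\in[2^r]^r$ and $p\in Q$, call the set
\[
\{(i,\,x+ip):i\in[t]\}\subseteq V
\]
a {\em line} with direction $p$. There are $N=|V|=2^{(1+o(1))r^2}$ vertices. The number of lines is $2^{(2-o(1))r^2}$, and is at most $2^{2r^2}$.

Two vertices lie on at most one line. Suppose that three vertices are pairwise on lines. They have distinct first coordinates $i<j<l$, and the directions of the three lines satisfy
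\[
(l-i)\,p_{il}=(j-i)\,p_{ij}+(l-j)\,p_{jl}.
\]
By strict convexity of the Euclidean ball, the directions are equal. So the three vertices lie on a single line.

Give each line $\ell$ an independent, uniformly random labeling $y_\ell:\ell\to\{0,1\}$. Say that $g:V\to\{0,1\}$ {\em fits} $\ell$ if it agrees with $y_\ell$ on more than $(1+\eta)t/2$ vertices. For fixed $g$, these events are independent across lines, and each has probability at most $e^{-\eta^2t/2}=e^{-r^3/2}$. The probability that some $g$ fits $N$ lines is thus at most
\[
2^N\cdot2^{2r^2N}\cdot e^{-r^3N/2}<1 .
\]
Fix labelings for which no $g$ does. Then every $g$ fits at most a fraction $\pi=2^{-(1-o(1))r^2}$ of the lines.

Let $G$ join two vertices if they lie on a common line and receive different labels from it. A triangle would lie within one line, on which $G$ is bipartite, so $G$ is triangle-free. It has an edge, since otherwise a constant $g$ would fit half of the lines. Encode $V$ by strings of equal length and take the space $\X=\X(G)$, for which $\log|\X|=(1+o(1))r^2$. Let $\theta$ select an independent uniform line in each cell, and let $P_\theta$ be uniform on the $Kt$ labeled points of these lines. By Lemma~\ref{lem:space}, this is a $(\mu,L)$-problem.

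Now fix a classifier $h$. Its advantage is at most $\eta$ in any cell where it does not fit the selected line. So $\err(h)\le\eps$ requires a fit in at least $(1-2\eps-\eta)K$ cells, which has probability at most $2^K\pi^{(1-2\eps-\eta)K}$. A union bound over $\mathcal H$ gives
\[
\log|\mathcal H|\ge(1-2\eps-\eta)K\log(1/\pi)-K-1=(1-2\eps-o(1))\,K\log|\X|. \qedhere
\]
\end{proof}

\end{document}
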